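# Exact Target Counting by Greedy Matching Pursuit: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang et al. state that their greedy matching pursuit algorithm (GMP) recovers a vector of target counts from noiseless measurements whenever the sensing matrix obeys the restricted isometry property (RIP) of order $k+1$ with constant $\delta<1/k$. We give a short, self-contained proof when $k$ is the total number of targets, for the unmodified algorithm and any number of targets per grid. When $k$ is the number of occupied grids, as in their formal model, the statement is false. For that reading we decide its truth for all but seven pairs of sparsity level and grid capacity. We also prove it for every pair once GMP is allowed to revise its counts.**

Keywords: target counting, compressive sensing, matching pursuit, restricted isometry property

## I. Introduction

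Target counting in a sensor network can be posed as the recovery of a sparse vector $s\in\{0,\dots,m\}^N$ from $y=As$, where $s_i$ is the number of targets in grid $i$. Zhang, Cheng, Zhang, Cui, Li and Liang [1] introduced GMP for this task. Their recovery theorem [1, Theorem 5.1] asserts the following.

> **(R)** If $A$ obeys RIP of order $k+1$ with constant $\delta<1/k$, then GMP outputs $s$.

The sparsity level $k$ has two meanings in [1]. The introduction describes it as the number of targets, while Sections IV and VI define it as the number of occupied grids. The two agree when $m=1$. In general the first gives the more demanding hypothesis.

**Under the formal definition, (R) is false, so no proof at that full strength exists.** Take $s=(2,2)^T$ and two unit columns with inner product $-1/3$. Then $\delta=1/3<1/2$, yet GMP begins by irrevocably assigning the count 1 to one of the grids (Example 6.1).

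The argument in [1] shows only that some occupied grid is preferred to every empty one. It does not show that the recorded count is right, which its induction needs, or that GMP does not stop early. We settle position, count and stopping together. The idea is to apply RIP once to the *difference* of two squared residuals, and then to use $t^2\ge|t|$ for integers $t$.

Our results, all for noiseless measurements, are as follows.

- We prove (R) for every $k$ and $m$ when $k$ counts targets. The entire proof is Lemma 3.1 and Section V-B. The constant $1/k$ is optimal when $k$ is even and $m>k/2$.
- When $k$ counts occupied grids, we show that (R) holds for $m=1$. For $m\ge4$ it holds exactly when $k=1$ or $k\ge4(m-1)^2-1$. For $m\in\{2,3\}$ we leave seven pairs $(k,m)$ undecided.
- When $k$ counts occupied grids and GMP may revise its counts, we prove (R) for every $k$ and $m$.
- We show that the other theorem of [1], on RIP for the normalized path-loss matrix, fails on a square area with $o(N)$ sensors. RIP therefore remains a hypothesis in our recovery results.

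Section II reviews earlier work, and Section III proves our lemma. Section IV describes the model. Section V analyzes GMP, Section VI gives the counterexamples, and Section VII concludes.

## II. Related Work

**Analysis of GMP.** The closest work is [1]. We keep its plan of comparing the residuals of competing choices at each iteration. We know of no earlier complete proof or correction of (R).

**Greedy recovery under RIP.** Davenport and Wakin [2] showed that RIP of order $k+1$ with $\delta<1/(3\sqrt k)$ suffices for orthogonal matching pursuit (OMP). Mo [3] obtained the sharp bound $1/\sqrt{k+1}$ by estimating competing terms jointly. Our lemma is in that spirit. It rests on the standard fact that RIP nearly preserves inner products ([4, Lemma 2.1], [2, Lemma 3.1]). The OMP theorems do not imply (R), because OMP refits all its coefficients at each iteration. Selecting a column repeatedly, as in Section V-D, goes back to matching pursuit [5].

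**Recovery of discrete signals.** Wen and Li [6] and Wen [7] give RIP guarantees for greedy algorithms on binary signals, where there is no count to determine. Sparrer and Fischer [8] and Flinth and Kutyniok [9] combine OMP with quantization or rounding.

## III. Fundamentals of Compressive Sensing

Let $A$ be a real or complex $M\times N$ matrix with columns $a_j=Ae_j$, and let $\|\cdot\|$ be the Euclidean norm. We say that $A$ obeys RIP$(n,\delta)$ if

$$(1-\delta)\|w\|^2\le\|Aw\|^2\le(1+\delta)\|w\|^2$$

for all real $w$ with at most $n$ nonzero entries. Equivalently, each principal submatrix $E$ of the symmetric matrix $\operatorname{Re}(A^*A)-I$ on at most $n$ indices has operator norm at most $\delta$.

**Lemma 3.1:** Let $A$ obey RIP$(k+1,\delta)$ with $\delta<1/k$. Let $u,v$ be real vectors supported on a common set of at most $k+1$ indices, with $\|u\|>\|v\|$. Put

$$d=u-v,\qquad T=\|u\|^2-\|v\|^2,\qquad \rho=\frac{2\|v\|\,\|d\|}{T}.$$

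If $\rho^2\le k^2-1$, then $\|Au\|>\|Av\|$.

*Proof:* The vector $u+v=d+2v$ has component $T/\|d\|$ along $d$. Its component orthogonal to $d$ has length at most $2\|v\|$. Hence $\|d\|\,\|u+v\|\le T\sqrt{1+\rho^2}\le kT$. With $E$ taken on the common set,

$$\|Au\|^2-\|Av\|^2=T+\langle d,E(u+v)\rangle\ge T(1-\delta k)>0.\qquad\blacksquare$$

## IV. Problem Formulation

### A. The Counting Problem

The monitored area has $N$ grids, each holding at most $m$ targets. From the readings $y=As$ of $M$ sensors we seek $s\in\{0,\dots,m\}^N$. There are $\|s\|_1$ targets and $\|s\|_0$ occupied grids.

### B. Does the Path-Loss Matrix Obey RIP?

This subsection is not used in the recovery proofs. Let the area be a square made of $N$ unit grids, with the sensors inside it. Let $d_{ij}>0$ be the distance from sensor $i$ to the center of grid $j$, and let $\alpha\ge2$. Under the normalization of [1, Eq. (17)], entry $(i,j)$ of the real part $A_r$ of the sensing matrix has mean zero and variance

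$$\frac NM\cdot\frac{d_{ij}^{-2\alpha}}{\sum_l d_{il}^{-2\alpha}}.\tag{1}$$

According to [1, Theorem 4.1], $A_r$ obeys RIP$(k,\delta)$ with probability tending to 1 when $M=O(k\log(N/k))$. Its proof replaces each variance by an average over all grids. In fact the probability tends to 0 for fixed $\delta$ whenever $M=o(N)$.

**Proposition 4.1:** For every such placement of sensors and every $\delta\in(0,1)$, the probability that $A_r$ obeys RIP$(1,\delta)$ is at most $1728M/((1-\delta)N)$.

*Proof:* Put $R^2=N/(18M)$. We may assume $R\ge1$, since otherwise the bound exceeds 1. A disc of radius $r\ge1$ contains at most $9r^2$ centers. So at least $N/2$ centers are *far*, meaning at distance more than $R$ from every sensor.

Each sensor has a center within distance 1, so the sum in the denominator of (1) is at least 1. Summing over dyadic annuli around sensor $i$ gives

$$\sum_{j\text{ far}}d_{ij}^{-2\alpha}\le\sum_{t\ge0}\frac{9(2^{t+1}R)^2}{(2^tR)^4}=\frac{48}{R^2}.$$

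The expected squared norms of the far columns therefore total at most $48N/R^2$. One of them is at most $96/R^2=1728M/N$. RIP requires that column to have squared norm at least $1-\delta$, and Markov's inequality gives the bound. ■

## V. Greedy Matching Pursuit for Target Counting

### A. The Algorithm

GMP starts with $\hat s=0$ and all grids unvisited. A *move* is a pair $(j,z)$ with $j$ unvisited and $z\in\{0,\dots,m\}$. The algorithm repeats two steps.

1. Choose a move minimizing the residual $\|y-A\hat s-za_j\|$, breaking ties arbitrarily.
2. If $z=0$, output $\hat s$. Otherwise set $\hat s_j=z$ and mark $j$ visited.

It also outputs $\hat s$ if no unvisited grid remains. We say that one move *beats* another if its residual is strictly smaller.

### B. Performance Analysis

**Theorem 5.1:** Let $s\in\{0,\dots,m\}^N$ satisfy $\|s\|_1\le k$, and let $A$ obey RIP$(k+1,\delta)$ with $\delta<1/k$. Then GMP recovers $s$ from $y=As$.

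*Proof:* Suppose that all counts recorded so far are right, as is true initially. Then $x=s-\hat s$ lists the remaining targets, and the move $(j,z)$ has residual $\|Au\|$, where $u=x-ze_j$. If $x=0$, GMP stops, because no column is zero.

Otherwise let $p=\max_l x_l$, and call $(j,z)$ *good* if $z=x_j=p$. A good move records one more correct, nonzero count. It therefore suffices to show that every other move is beaten.

Fix such a move $(j,z)$. Choose $i$ with $x_i=p$, taking $i=j$ if possible, and let $v=x-pe_i$. In the notation of Lemma 3.1, $d=pe_i-ze_j\ne0$, and

$$T=p^2-x_j^2+(z-x_j)^2\ \ge\ \begin{cases}|p-z|=\|d\|&\text{if }x_j=p,\\ (p+x_j)+(z-x_j)\ge\|d\|&\text{if }x_j<p.\end{cases}\tag{2}$$

Consequently

$$\rho^2\le4\|v\|^2\le4p\|v\|_1\le4p(k-p)\le k^2.\tag{3}$$

Since $4\|v\|^2$ is an integer, the lemma shows that $(i,p)$ beats $(j,z)$ unless $4\|v\|^2=k^2$.

In this equality case, (3) forces $k=2p$ and $v=pe_l$ for some $l\ne i$. Then $x_j\in\{0,p\}$, so $T=\|d\|^2$ and $\rho^2=k^2/T$. The lemma still applies unless $T=1$, in which case $u=pe_l\pm e_i$.

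For this $u$, put $c=\operatorname{Re}\langle a_i,a_l\rangle$ and $b=\|a_i\|^2+\|a_l\|^2$. RIP for $e_i\pm e_l$ gives $(1-\delta)(b+2|c|)\le(1+\delta)(b-2|c|)$, that is, $2|c|\le\delta b$. As $p\delta<1/2$,

$$\|Au\|^2>p^2\|a_l\|^2+\|a_i\|^2-\tfrac b2=(p^2-\tfrac12)\|a_l\|^2+\tfrac12\|a_i\|^2\ge\min\{\|pa_l\|^2,\|pa_i\|^2\}.$$

So one of the moves $(i,p)$ and $(l,p)$ beats $(j,z)$. ■

### C. When $k$ Counts Occupied Grids

We now assume only $\|s\|_0\le k$. With $x=s-\hat s$ and $c_j=\operatorname{Re}\langle Ax,a_j\rangle$, GMP maximizes the *gain*

$$g(j,z)=\|Ax\|^2-\|Ax-za_j\|^2=2zc_j-z^2\|a_j\|^2.\tag{4}$$

**Theorem 5.2:** Let $s\in\{0,\dots,m\}^N$ satisfy $\|s\|_0\le k$, and let $A$ obey RIP$(k+1,\delta)$ with $\delta<1/k$. Then GMP recovers $s$ from $y=As$ if $m=1$, if $k=1$, or if

$$k\ge\max\{2m^2+1,\ 4(m-1)^2-1\}.$$

*Proof:* The case $m=1$ is Theorem 5.1, so let $m\ge2$. Follow that proof up to (2), which gives $\rho\le2\|v\|$. If $k=1$, then $v=0$ and the lemma applies. Now let $k$ satisfy the displayed bound.

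If no entry of $v$ equals $m$, then $\rho^2\le4(k-1)(m-1)^2\le k^2-1$, and the lemma applies again. So assume that $x$ has $n\ge2$ entries equal to $m$. Then $p=m$ and $\|v\|^2\le(k-1)m^2$. Put $q=2m-1$.

*Case $x_j<m$.* Here $T\ge(m-z)^2+2z\ge q$, and $T\ge2m$ if $z=m$. Hence $2\|d\|^2=2(m^2+z^2)\le T^2+1$. The lemma applies, because

$$\rho^2\le2(k-1)m^2(1+q^{-2})\le(k-1)(2m^2+2)\le k^2-1.$$

*Case $x_j=m$ and $z\le m-2$.* Here $\|d\|\le T/2$, so $\rho^2\le\|v\|^2\le k^2-1$, and the lemma applies.

*Case $x_j=m$ and $z=m-1$.* Suppose that this move is optimal. From $g(j,m)\le g(j,m-1)$ we get $2c_j\le q\|a_j\|^2$, and so $g(j,m-1)\le m(m-1)\|a_j\|^2$. For each of the $n$ indices $l$ with $x_l=m$, the inequality $g(l,m)\le g(j,m-1)$ now yields

$$2c_l\le m\|a_l\|^2+(m-1)\|a_j\|^2<q(1+1/k).$$

Thus $x_l-c_l>(k-q)/(2k)>0$. With $E$ taken on the support of $x$, the numbers $c_l-x_l$ are entries of $Ex$, and $\|Ex\|\le\|x\|/k$. Therefore

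$$n(k-q)^2<4\|x\|^2\le4nq+4k(m-1)^2.$$

Dividing by $n\ge2$ gives $(k-q)^2<4q+2k(m-1)^2$, which rearranges to $k(k-2m^2)<q(4-q)\le4$. This contradicts $k\ge2m^2+1\ge9$. ■

### D. Allowing Counts to Be Revised

Let *revising GMP* be the following variant, again started at $\hat s=0$. Its moves are all pairs $(j,z)$ with $\hat s_j+z\in\{0,\dots,m\}$. It chooses a move of least residual. If that residual is smaller than $\|y-A\hat s\|$, it adds $z$ to $\hat s_j$ and repeats. Otherwise it outputs $\hat s$.

**Theorem 5.3:** Let $s\in\{0,\dots,m\}^N$ satisfy $\|s\|_0\le k$, and let $A$ obey RIP$(k+1,\delta)$ with $\delta<1/k$. Then revising GMP recovers $s$ from $y=As$ in finitely many iterations.

*Proof:* Let $S$ be the support of $s$, and suppose that $x=s-\hat s$ is nonzero and supported in $S$. All moves $(i,x_i)$ with $i\in S$ are available. We claim that every move $(j,z)$ with $j\notin S$ or $z=0$ is beaten by one of them.

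Write $w=ze_j$ and $u=x-w$. Choose $i$ maximizing $|x_i|$, and let $v=x-x_ie_i$. Then $T=\|d\|^2=x_i^2+z^2$, so $\rho^2\le4(|S|-1)$. Lemma 3.1 proves the claim unless $|S|=k=2$.

In that case, split $x=v_1+v_2$ into its two coordinates. The two moves $(i,x_i)$ have residuals $\|Av_1\|$ and $\|Av_2\|$. The claim follows from the parallelogram law and RIP:

$$\begin{aligned}4\|Au\|^2-2\|Av_1\|^2-2\|Av_2\|^2&=2\|Au\|^2+\|A(x-2w)\|^2-2\|Aw\|^2-\|A(v_1-v_2)\|^2\\&\ge(2-4\delta)(\|x\|^2+2\|w\|^2)>0.\end{aligned}$$

Hence $\hat s$ stays supported in $S$, and the residual strictly decreases as long as $\hat s\ne s$. There are finitely many possible $\hat s$, so the algorithm reaches $s$, where it stops. ■

## VI. Counterexamples

In each example $k\ge2$ counts occupied grids, and $G$ is a real symmetric $k\times k$ matrix with eigenvalues in $[1-\delta,1+\delta]$. Set $A=\operatorname{diag}(G^{1/2},B)$, where $B$ is any matrix obeying the required RIP. Then $A$ obeys the same RIP, and $B$ may be chosen so that $M\ll N$.

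The targets occupy the first $k$ grids. GMP fails if no move $(l,s_l)$ with $l\le k$ is optimal at the first iteration, since it then stops or records a wrong count.

**Example 6.1 (undercounting):** Let $m\ge2$, put two targets in each occupied grid, and take

$$G=(1+\delta)I-\tfrac{2\delta}{k}\mathbf 1\mathbf 1^T.$$

For $l\le k$ we have $c_l=2(1-\delta)$ and $\|a_l\|^2=1+\delta-2\delta/k$. By (4),

$$g(l,1)-g(l,2)=\delta(7-6/k)-1.$$

If $2\le k\le5$, this is positive for $\delta$ slightly below $1/k$, so GMP fails. The choice $k=2$, $\delta=1/3$ is the example of Section I.

**Example 6.2 (overcounting):** Let $1\le p\le m-1$, put $p$ targets in each occupied grid, and take

$$G=I+\delta(e_1f^T+fe_1^T),\qquad f=(0,1,\dots,1)^T/\sqrt{k-1}.$$

The first $k$ columns have unit norm, and $c_1=p+\delta p\sqrt{k-1}\ge c_l$ for all $l\le k$. If $2\delta p\sqrt{k-1}>1$, then $g(1,p+1)>g(1,p)\ge g(l,p)$ for all $l\le k$, so GMP fails. This has two consequences.

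- With two occupied grids there are $2p$ targets, and GMP fails for every $\delta\in(1/(2p),1)$. So the constant in Theorem 5.1 is optimal for $2p$ targets when $m>p$.
- With $p=m-1$, failure occurs for some $\delta<1/k$ whenever $k^2<4p^2(k-1)$. For $m\ge3$ this inequality holds at $k=2$ and at $k=4p^2-2$, and hence between them by convexity.

Together with Theorem 5.2, the examples give the status of (R) for unmodified GMP when $k$ counts occupied grids.

| Capacity | True | False | Undecided here |
|---|---|---|---|
| $m=1$ | all $k$ | none | none |
| $m=2$ | $k=1$ or $k\ge9$ | $2\le k\le5$ | $6\le k\le8$ |
| $m=3$ | $k=1$ or $k\ge19$ | $2\le k\le14$ | $15\le k\le18$ |
| $m\ge4$ | $k=1$ or $k\ge4(m-1)^2-1$ | all other $k$ | none |

## VII. Conclusion

Under RIP of order $k+1$ with $\delta<1/k$, GMP exactly counts and locates any $k$ targets from noiseless measurements. The proof consists of one comparison lemma, one integer inequality, and a check of the equality case. If $k$ counts occupied grids, the same hypothesis is not sufficient in general, but it becomes sufficient when counts may be revised. These are worst-case results, and they do not dispute the simulations reported in [1].
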